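# A Local–Global Criterion for Perfect Secrecy of Deterministic Source Encryption under Side-Channel Attacks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask when the leakage of source encryption under side-channel attacks can be exactly zero. We work in the framework of Oohama and Santoso: the alphabets are finite, the key and the side channel are memoryless, encryption is deterministic, and the set of correctly decrypted plaintexts does not depend on the key. For every joint distribution of the key and the side information, we give a single-letter necessary and sufficient condition for zero leakage at a positive rate. For a rational probability matrix, the condition is that each row be an integer combination of the others, and that the sum of the rows be divisible, in the lattice they generate, by the characteristic of the alphabet. For a real matrix, analogous requirements are imposed over every valuation ring. One spare ciphertext removes the second requirement, and no number of spare ciphertexts removes the first. We also give upper bounds on the zero-leakage rate, and side channels against which a nonlinear pad is perfectly secret although no affine pad is.

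## I. Introduction

A cryptographic device may reveal information on its key through its power consumption or radiation. If the adversary observes a noisy version $Z^n$ of the key $K^n$, then at every rate below $H(K|Z)$ one can extract a pad with exponentially small leakage [3]. This does not tell us whether the leakage can be zero, as it is for the one-time pad.

Oohama and Santoso [1], extending [2], formulated source encryption against an adversary who keeps a rate-limited function of $Z^n$. They showed that, for memoryless sources of full support, perfect secrecy under their maximum mutual information criterion coincides with perfect secrecy under ordinary mutual information. Their definition of admissible rates permits the leakage level $\varepsilon=0$, but their coding theorems concern only $\varepsilon>0$. This leaves a basic question: *against which side channels is perfect secrecy possible at all?*

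In this paper we answer the question, within their framework, for every finite $p_{KZ}$ (Theorem 3). The answer is arithmetic. For example, let the key be uniform on $\{0,\dots,q-1\}$ with $q$ prime, and let each letter $k$ leak one bit whose bias is a nonconstant affine function of the integer $k$. Perfect secrecy is impossible for $q\le3$, however weak the leak is. For every $q\ge5$ it is possible at a positive rate, but never with the affine pads of [1], [2].

Several related problems have been solved. A nontrivial *randomized* function of $K$ independent of $Z$ exists exactly when the conditional laws of $Z$ are linearly dependent [4], [5]. The case $q=3$ above shows that this does not suffice for encryption. Exactly secret keys are known for structured models, such as bit-fixing and linear sources [6], [7].

The closest work concerns constant $Z$. Dougherty, Mauldin and Yingst [8] and Akin *et al.* [9] studied exact subdivision of Bernoulli measures, and determined which of them are "good" for two letters and for rational probabilities. We claim no novelty in those cases. There, words of the same composition have equal probability and can be exchanged. With an informative side channel, probabilities become tensors and such exchanges are in general unavailable. The theorems of [10], [11] on splitting a family of vectors evenly do not cover our problem either, since they require symmetry and a number of vectors exceeding a large power of the dimension. To our knowledge, no criterion for general $p_{KZ}$ was known.

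Our main contribution is the direct theorem. Its key lemma converts integer relations between key letters into relations with coefficients $0,\pm1$ that pass through any sufficiently long word. The resulting block lengths are very large, and we do not determine the optimal zero-leakage rate in general.

## II. Problem Formulation

### A. Preliminaries

Let $\mathcal X$ be a field of $q$ elements and characteristic $\ell_0$, and let $\mathcal Z$ be a finite set. The pairs $(K_t,Z_t)\in\mathcal X\times\mathcal Z$ are i.i.d. with distribution $p_{KZ}$. The plaintext $X^n\in\mathcal X^n$ comes from an independent memoryless source. Logarithms are natural.

The *weights* of a key letter $k$, a word $x\in\mathcal X^n$ and a set $A\subseteq\mathcal X^n$ are
$$
w_k:=(p_{KZ}(k,z))_{z\in\mathcal Z},\qquad w_x:=w_{x_1}\otimes\cdots\otimes w_{x_n},\qquad w(A):=\sum_{x\in A}w_x .
$$
Thus $w(A)$ lists the probabilities $\Pr[K^n\in A,\,Z^n=z^n]$, and $w(\mathcal X)=p_Z$. Let $G_n$ be the additive group generated by the $w_x$, $x\in\mathcal X^n$.

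### B. System Description

The system of [1] has a deterministic encryption function $\Phi:\mathcal X^n\times\mathcal X^n\to\mathcal X^m$, whose first argument is the key. The set $\mathcal D$ of correctly decrypted plaintexts is the same for all keys, and each key maps $\mathcal D$ bijectively onto $\mathcal X^m$ [1, Properties 1 and 2]. The adversary sees the ciphertext and $\varphi(Z^n)$, where $\varphi$ takes at most $e^{nR_{\mathcal A}}$ values.

### C. Security Criterion and the Zero-Leakage Problem

The leakage is
$$
\Delta^{(n)}_{\mathcal A}:=\max_{\varphi}\max_{p_{\overline X^n}} I\big(\Phi(K^n,\overline X^n);\overline X^n\,\big|\,\varphi(Z^n)\big),
$$
where $\overline X^n$ is independent of $(K^n,Z^n)$. A rate $R$ is *$(\varepsilon,\delta)$-admissible* if there are systems with $(m/n)\log q\to R$ that satisfy $\Pr[X^n\notin\mathcal D]\le\delta$ and $\Delta^{(n)}_{\mathcal A}\le\varepsilon$ for all large $n$. We study $\varepsilon=0$, and we also allow arbitrary numbers of messages and ciphertexts.

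**Definition 1.** An *$(n,N,N')$ cipher* is a map $\Phi:\mathcal X^n\times\{0,\dots,N-1\}\to\{0,\dots,N'-1\}$ that is injective in the message for every key. It is *perfect* if, for each $c$, the weight of $\{x:\Phi(x,i)=c\}$ does not depend on the message $i$.

Let $m(n)$ be the largest $m\ge0$ for which a perfect $(n,q^m,q^m)$ cipher exists, and set
$$C_0:=\sup_n\frac{m(n)}n\log q .$$

**Property 1.**

a) A perfect $(n,N,N)$ cipher exists if and only if $\mathcal X^n$ can be partitioned into $N$ sets of equal weight. Equivalently, some function of $K^n$ is uniform on $N$ values and independent of $Z^n$.

b) Let $R_{\mathcal A}>0$ and $0<\delta<1$. Every $R$ with $H(X)<R\le C_0$ is $(0,\delta)$-admissible. Every $(0,\delta)$-admissible $R$ satisfies $H(X)\le R\le C_0$.

The proof is in Appendix A. Thus the adversary's rate plays no role at zero leakage, and our question is whether $C_0>0$.

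## III. Direct Coding Theorem

### A. Two Arithmetic Conditions

A *valuation ring* of $\mathbb R$ is a subring $\mathcal O$ that contains $t$ or $1/t$ for every real $t\neq0$. The choice $\mathcal O=\mathbb R$ is allowed. We write $\mathfrak m$ for the unique maximal ideal of $\mathcal O$. We use two standard facts.

- **(V1)** A finitely generated $\mathcal O$-submodule of a real vector space has an $\mathcal O$-basis, which is linearly independent over $\mathbb R$.
- **(V2)** For a subring $B\subseteq\mathbb R$ and a prime ideal $\mathfrak p$ of $B$, some valuation ring $\mathcal O\supseteq B$ satisfies $\mathfrak m\cap B=\mathfrak p$ [12, Theorem 10.2].

Let $\ell$ be a prime. We introduce the following conditions.

**Condition I.** For every valuation ring $\mathcal O$ and every $k\in\mathcal X$,
$$w_k\in\sum_{j\ne k}\mathcal O\,w_j .$$

**Condition II$_\ell$.** For every valuation ring $\mathcal O$ with $\ell\in\mathfrak m$,
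$$p_Z\in\sum_k\mathfrak m\,w_k .$$

Both conditions are unchanged when an invertible real linear map is applied to all the $w_k$.

**Property 2.** Suppose that the $w_k$ are rational, possibly after such a map. Then Condition I holds if and only if each $w_k$ is an integer combination of the others. Condition II$_\ell$ holds if and only if $p_Z\in\ell G_1$.

The proof is in Appendix A. In the rational case, both conditions are therefore lattice membership tests.

Irrational weights may satisfy Condition I without having any integer relation. The next proposition shows that integer relations then appear at a larger block length.

**Proposition 1.** The following hold for all sufficiently large $n$.

a) Under Condition I, each $w_x$, $x\in\mathcal X^n$, is an integer combination of the weights of the other words.

b) Under Condition II$_\ell$, we have $p_Z^{\otimes n}\in\ell G_n$.

The proof is in Appendix B. It combines the valuative treatment of integral dependence due to Rees [13] with a Noetherian property due to Sam and Snowden [14].

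### B. Construction of Partitions

We now turn integer relations into partitions. The induction requires a more abstract setting.

Let $\mathcal Y$ be a finite alphabet, and let elements $(w_y)_{y\in\mathcal Y}$ generate an abelian group $G$, possibly with torsion. Weights of words and sets are defined as before, with tensor products over $\mathbb Z$. The family is *redundant* if each $w_y$ is an integer combination of the others. A *representation* of a word $x$ is an identity
$$
w_x=\sum_{y\in F}\pm w_y ,
$$
where $F$ is a set of words of the same length and $x\notin F$. No word may be repeated in this sum.

**Lemma 1.** In a redundant family, for every nonempty $S\subseteq\mathcal Y$, some nonempty word with all its letters in $S$ has a representation.

**Lemma 2.** For a redundant family, any $r\ge1$ and all large $n$, the set $\mathcal Y^n$ can be partitioned into $r$ sets such that the weights of the words in each set generate $G^{\otimes n}$.

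These lemmas are proved in Appendices C and D. They yield the following result, proved in Appendix E.

**Proposition 2.** For a redundant family and $r\ge2$, there exist $h\ge1$ and
$$\rho\in w(\mathcal Y)^{\otimes h}+rG^{\otimes h}$$
with the following property. Whenever $\rho=\rho_1+\dots+\rho_r$ in $G^{\otimes h}$, there are $L\ge1$, an element $\theta$, and a partition $A_1,\dots,A_r$ of $\mathcal Y^{h(L+1)}$ such that
$$
w(A_s)=\theta+\rho_s\otimes\rho^{\otimes L},\qquad s=1,\dots,r. \tag{1}
$$

**Remark 1.** Lemma 1 starts from the pigeonhole argument of Siegel's lemma. Lemma 2 adapts Elias's analysis of iterated product codes [15]. Proposition 2 uses von Neumann's device of waiting for the first usable block [16]. We remove the event that no block is usable by absorbing an integer solution, a strategy familiar from design theory [17].

### C. Sufficient Condition for Perfect Secrecy

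**Theorem 1.** Let $N\ge2$ and assume Condition I.

a) If Condition II$_\ell$ holds for every prime $\ell\mid N$, a perfect $(n,N,N)$ cipher exists for some $n$.

b) A perfect $(n,N,N+1)$ cipher exists for some $n$.

*Proof:* By Proposition 1 a), the family with $\mathcal Y=\mathcal X^{n_0}$ and $G=G_{n_0}$ is redundant for large $n_0$. The natural homomorphism from $G^{\otimes i}$ to the real tensor power sends the abstract weight of each word to its actual weight. Hence equalities obtained from (1) hold for actual weights.

For a), apply Proposition 1 b) to each prime factor of $N$, with multiplicity, and take tensor products. This gives $w(\mathcal Y)\in NG$ for large $n_0$. In Proposition 2 with $r=N$, we then have $\rho\in NG^{\otimes h}$, so all the $\rho_s$ can be chosen equal. Property 1 a) gives the cipher.

For b), take $r=2N+1$, with $\rho_s=-\rho$ for $s\le N$ and $\rho_s=\rho$ for $s>N$. By (1), the first $N$ sets have a common weight, and so do the last $N+1$. For a key $x\in A_s$, set
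$$
\Phi(x,i):=\begin{cases}(i+s)\bmod N,& s\le N,\\ (i+s)\bmod (N+1),& s>N.\end{cases}
$$
This is injective in $i$. The keys sending $i$ to $c$ have weight $w(A_1)+w(A_{N+1})$ if $c<N$, and weight $w(A_{N+1})$ if $c=N$. Neither depends on $i$. ∎

## IV. Converse Theorem

**Theorem 2.** Suppose that a perfect $(n,N,N')$ cipher with $N\ge2$ exists. Then Condition I holds. If $N'=N$, Condition II$_\ell$ also holds for every prime $\ell\mid N$.

*Proof:* Fix a valuation ring $\mathcal O$ and let $M:=\sum_k\mathcal Ow_k$. By (V1), tensor products of basis vectors of $M$ form a basis of $\sum_{x\in\mathcal X^n}\mathcal Ow_x$. So each $\mathcal O$-linear map $\chi:M\to\mathcal O/\mathfrak m$ induces an $\mathcal O$-linear map $\chi_n$ with $\chi_n(w_x)=\prod_t\chi(w_{x_t})$.

Suppose that Condition I fails at $(\mathcal O,k)$. Then $M/\sum_{j\ne k}\mathcal Ow_j$ is a nonzero cyclic module, so some $\chi$ has $\chi(w_k)=1$ and $\chi(w_j)=0$ for $j\ne k$. Thus $\chi_n(w(A))$ equals $1$ if $A$ contains the word $k\cdots k$, and $0$ otherwise. Put $c:=\Phi(k\cdots k,0)$. The sets $\{x:\Phi(x,0)=c\}$ and $\{x:\Phi(x,1)=c\}$ have equal weight, but only the first contains $k\cdots k$. This is a contradiction.

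Now suppose that $N'=N$ and that Condition II$_\ell$ fails at $\mathcal O$, where $\ell\mid N$. Since $p_Z\notin\mathfrak mM$, some $\chi$ has $\chi(p_Z)=1$. For a set $A$ of the partition in Property 1 a),
$$1=\chi_n(p_Z^{\otimes n})=N\chi_n(w(A))=0,$$
where the last step uses $N\in\mathfrak m$. This is again a contradiction. ∎

Theorems 1 and 2 together give our main result.

**Theorem 3.** For every finite $p_{KZ}$ and all $N'>N\ge2$, the following hold.

a) A perfect $(n,N,N)$ cipher exists for some $n$ if and only if Condition I holds and Condition II$_\ell$ holds for every prime $\ell\mid N$.

b) A perfect $(n,N,N')$ cipher exists for some $n$ if and only if Condition I holds.

c) $C_0>0$ if and only if Conditions I and II$_{\ell_0}$ hold.

**Remark 2.** Dodis and Spencer [18] showed that some families of key distributions permit perfect encryption of a bit but not extraction of a fair bit. For exact extraction in our setting, Theorem 3 shows that the difference between the two tasks is precisely Condition II$_2$.

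We next bound the rate. Let $V$ be the real span of the functions $k\mapsto p_{KZ}(k,z)$, $z\in\mathcal Z$.

**Proposition 3.** Let $v\in V$.

a) If $v$ is a probability vector, then $C_0\le-\log\max_kv(k)$.

b) If $v$ is integer-valued and a prime $\ell$ does not divide $\sum_kv(k)$, then $C_0\le\log|\{k:\ell\nmid v(k)\}|$.

*Proof:* In a partition of $\mathcal X^n$ into $N$ sets of equal weight, the sum of $v^{\otimes n}$ over each set is $(\sum_kv(k))^n/N$. In case a), this gives $(\max_kv(k))^n\le1/N$. In case b), the sum is an integer not divisible by $\ell$. Hence each of the $N$ sets contains a word all of whose letters satisfy $\ell\nmid v(k)$. ∎

**Example 1 (one noisy bit).** Let $q$ be prime, let $K$ be uniform on $\{0,\dots,q-1\}$, and let $Z$ be binary with $\Pr[Z=1|K=k]=\alpha+\beta k$, where $\beta\ne0$. After an invertible linear map, $w_k=(1,k)$.

For $q=2$ the weights are linearly independent. For $q=3$ the only expression of $w_1$ by the others is $(w_0+w_2)/2$. In both cases no perfect cipher with two or more messages exists. For $q\ge5$, each $w_k$ equals $2w_{k+1}-w_{k+2}$ or $2w_{k-1}-w_{k-2}$, and $\sum_kw_k=q\,w_{(q-1)/2}$. Hence $C_0>0$.

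No affine pad achieves this. Let $\omega=e^{2\pi i/q}$. If $\sum_ta_tK_t\bmod q$ were uniform and independent of $Z^n$, we would have $\bigotimes_t\sum_k\omega^{a_tk}w_k=0$. But the factor with $a_t=0$ has first entry $q$, and a factor with $a_t\ne0$ has second entry $q/(\omega^{a_t}-1)$.

**Example 2 (irrational weights).** For a binary key of full support, Condition I says that $K$ is independent of $Z$ and that $p_K(0)/p_K(1)$ is a unit of every valuation ring, that is, an algebraic unit. The latter is the algebraic form of refinability in [8].

For any alphabet, Condition I fails if some entry $p_{KZ}(k,z)$ is transcendental over the field generated by the entries $p_{KZ}(j,z)$, $j\neq k$. Indeed, by (V2) some valuation ring contains that field but not the entry. Thus $C_0=0$ for Lebesgue-almost every $p_{KZ}$ when $|\mathcal Z|\ge2$.

**Example 3 (an exact rate).** Let $q\equiv1\pmod4$ be prime. Put $g(k):=\sum_\xi\omega^{\xi k}$, where $\xi$ runs over the nonzero squares. Then $g(0)=(q-1)/2$, and the Gauss sum gives $g(k)=(-1\pm\sqrt q)/2$ for $k\ne0$. Let $K$ be uniform and let $Z=K\oplus E$, where $E$ is independent of $K$ and
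$$p_E=(1+tg)/q,\qquad 0<t\le t_0:=2/(1+\sqrt q).$$
The probability vector $(1+t_0g)/q$ lies in $V$ and has maximum $q^{-1/2}$. On the other hand, the Fourier transform of $p_E$ vanishes on nonsquares. So for a nonsquare $\nu$, the variable $E_1\oplus\nu E_2$ is uniform, and $K_1\oplus\nu K_2$ is a perfect pad. Therefore
$$C_0=\tfrac12\log q$$
for all such $t$, although $H(K|Z)\to\log q$ as $t\to0$. The pad and the bound are Fourier counterparts of the code and the Lovász bound for Paley graphs [19], [20].

## Appendix

### A. Proofs of Properties 1 and 2

*Proof of Property 1:* In a perfect $(n,N,N)$ cipher, the $N$ sets $\{x:\Phi(x,i)=0\}$ partition $\mathcal X^n$ and have equal weight. Conversely, given such a partition, we add the index of the key's set to the message modulo $N$. This proves a).

Part a) gives $m(n)\le n$. Products of partitions show that $m(n)$ is superadditive, so $(m(n)/n)\log q\to C_0$.

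Let $H(X)<R\le C_0$ and $m:=\min\{m(n),\lfloor nR/\log q\rfloor\}$. By a), there is a pad $f(K^n)$ that is uniform on $\mathcal X^m$ and independent of $Z^n$. Add it to the output of a source encoder that is bijective on the $q^m$ most probable plaintexts. The leakage is zero, the rate tends to $R$, and the error probability tends to zero.

Conversely, suppose that $\Delta^{(n)}_{\mathcal A}=0$ and $e^{nR_{\mathcal A}}\ge2$. Take $\overline X^n$ uniform on $\mathcal D$, and let $\varphi$ be the indicator of one sequence $z^n$. Then $\Pr[\Phi(K^n,x)=c,\,Z^n=z^n]$ is the same for all $x\in\mathcal D$. Since $z^n$ is arbitrary, the restriction of $\Phi$ to $\mathcal D$ is perfect, and $m\le m(n)$. The bound $R\ge H(X)$ is the strong converse for source coding. ∎

*Proof of Property 2:* The integer conditions clearly imply Conditions I and II$_\ell$. If $w_k$ is not an integer combination of the others, there are a prime $\ell$ and a homomorphism $\chi:G_1\to\mathbb F_\ell$ with $\chi(w_k)=1$ and $\chi(w_j)=0$ for $j\ne k$. If $p_Z\notin\ell G_1$, there is a homomorphism $\chi:G_1\to\mathbb F_\ell$ with $\chi(p_Z)=1$.

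By (V2), choose $\mathcal O$ with $\ell\in\mathfrak m$. By rationality, a basis of $G_1$ is linearly independent over $\mathbb R$. Hence $\chi$ extends to an $\mathcal O$-linear map $\sum_k\mathcal Ow_k\to\mathcal O/\mathfrak m$, and the corresponding condition fails at $\mathcal O$. ∎

### B. Proof of Proposition 1

For an additive group $\Gamma\subseteq\mathbb R$ and an additive group $M$ of real vectors, let $\Gamma M$ be the group generated by the products. For $\mathcal Y\subseteq\mathcal X$, let $G_n(\mathcal Y)$ be generated by the $w_x$, $x\in\mathcal Y^n$. Call a sequence of subgroups $M_n\subseteq\Gamma G_n(\mathcal Y)$ *stable* if inserting a tensor factor $w_j$, $j\in\mathcal Y$, at any fixed position maps $M_n$ into $M_{n+1}$.

The following is a special case of the results of [14]. We include the proof.

**Lemma 3.** If $\Gamma$ is finitely generated, there is no infinite strictly increasing chain of stable sequences.

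*Proof:* By taking preimages, we may work with formal sums of words over $\mathcal Y$ with coefficients in $\Gamma$. Order words of equal length lexicographically. For a word $x$ of length $n$, let $\Lambda_x(M)\subseteq\Gamma$ be the group of coefficients of $x$ in those elements of $M_n$ that involve no word larger than $x$.

Insertion preserves the order, so $\Lambda_x(M)\subseteq\Lambda_{x'}(M)$ when $x$ is a subsequence of $x'$. Also, $M\subsetneq M'$ implies $\Lambda_x(M)\subsetneq\Lambda_x(M')$ for some $x$. To see this, take an element of some $M'_n\setminus M_n$ whose largest word $x$ is as small as possible.

Given a chain $M^{(1)}\subsetneq M^{(2)}\subsetneq\cdots$, choose words $x_i$ with $\Lambda_{x_i}(M^{(i)})\subsetneq\Lambda_{x_i}(M^{(i+1)})$. By Higman's lemma [21], there are $i_1<i_2<\cdots$ such that each $x_{i_s}$ is a subsequence of $x_{i_{s+1}}$. The groups $\Lambda_{x_{i_s}}(M^{(i_s)})$ then increase strictly, which is impossible in $\Gamma$. ∎

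*Clearing denominators.* Let $d$ be the dimension of the real span of the $w_k$, and take $d$ of them as a basis. For $J\subseteq\mathcal X$ with $|J|=d$, let $D_J$ be the determinant of $(w_j)_{j\in J}$ in this basis. Let $\mathcal J:=\{J:D_J\ne0\}$.

Let $\Gamma_t$ be the additive group generated by the products of $t$ determinants $D_J$, $J\in\mathcal J$, with repetitions allowed. It is finitely generated and contains $1$. For $J\in\mathcal J$, define
$$
B_J:=\mathbb Z[D_I/D_J:I\in\mathcal J]=\bigcup_uD_J^{-u}\Gamma_u ,
$$
where the union is increasing. For any vector $y$ and additive group $M$, we claim that
$$
y\in B_JM\ \text{ for all }J\in\mathcal J\quad\Longrightarrow\quad\Gamma_ty\subseteq\Gamma_tM\ \text{ for large }t. \tag{2}
$$
Indeed, for some $u$ we have $D_J^uy\in\Gamma_uM$ for all $J$. A product of $t\ge u|\mathcal J|$ determinants contains some $D_J$ at least $u$ times, which proves (2).

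*Part a).* Fix $k\in\mathcal X$ and $J\in\mathcal J$. The ratios $D_I/D_J$ with $k\notin I$ generate the unit ideal of $B_J$. Otherwise, by (V2), they all lie in the maximal ideal $\mathfrak m$ of some $\mathcal O$. Condition I and multilinearity give $D_J\in\sum_{I\not\ni k}\mathcal OD_I$, and then $1\in\mathfrak m$.

For $I\in\mathcal J$ with $k\notin I$, Cramer's rule gives $(D_I/D_J)w_k\in\sum_{j\in I}B_Jw_j$. Hence $w_k\in B_JG_1(\mathcal Y)$, where $\mathcal Y:=\mathcal X\setminus\{k\}$. By (2), some $\Gamma=\Gamma_t$ satisfies $\Gamma w_k\subseteq\Gamma G_1(\mathcal Y)$. Applying this to one tensor factor at a time, we obtain $G_n\subseteq\Gamma G_n(\mathcal Y)$ for every $n$.

Let $M^{(i)}_n$ be generated by the weights of the words in $\mathcal X^n$ with at most $i$ letters $k$. These are stable sequences in $\Gamma G_n(\mathcal Y)$, increasing with $i$. By Lemma 3, $M^{(i)}=M^{(i+1)}$ for some $i$. So $w_k^{\otimes(i+1)}$ is an integer combination of the weights of other words. This holds for each $k$, and every sufficiently long word repeats some letter the required number of times. Part a) follows.

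*Part b).* Fix $J\in\mathcal J$. By Cramer's rule, all the $w_k$ have coordinates in $B_J$ with respect to $(w_j)_{j\in J}$. Write $p_Z=\sum_{j\in J}c_jw_j$. By (V2) and Condition II$_\ell$, each $c_j$ lies in every prime ideal of $B_J$ that contains $\ell$. Thus the $c_j$ are nilpotent modulo $\ell B_J$.

For large $e$, we therefore have $p_Z^{\otimes e}\in B_J(\ell G_e)$ for all $J\in\mathcal J$. By (2), some $\Gamma=\Gamma_t$ satisfies $\Gamma p_Z^{\otimes e}\subseteq\ell\,\Gamma G_e$. Iterating gives
$$p_Z^{\otimes ei}\in\ell^i\,\Gamma G_{ei}\qquad(i\ge1). \tag{3}$$
The sequences $M_n^{(i)}:=\{y\in\Gamma G_n:\ell^iy\in G_n\}$ are stable for $\mathcal Y=\mathcal X$ and increase with $i$. By Lemma 3, $M^{(i)}=M^{(i+1)}$ for some $i$. By (3), the vector $\ell^{-(i+1)}p_Z^{\otimes e(i+1)}$ belongs to $M^{(i+1)}$, hence to $M^{(i)}$. This says that $p_Z^{\otimes n}\in\ell G_n$ for $n=e(i+1)$. Tensoring with $p_Z$ gives all larger $n$. ∎

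### C. Proof of Lemma 1

In this appendix and Appendix E, powers of letters and words denote repetition. A representation can be applied to any chosen coordinates of a longer word, with the other coordinates held fixed.

We use induction on $a:=|\mathcal Y|$ and, for a fixed family, downward induction on $|S|$.

*The case $S=\mathcal Y$.* By redundancy, $a-1$ of the weights generate $G$. So each $w_x$, $x\in\mathcal Y^n$, is an integer combination of $(a-1)^n$ fixed elements, with coefficients bounded in absolute value by $\kappa^n$ for a constant $\kappa$. The $2^{a^n}$ subsets of $\mathcal Y^n$ therefore have at most $(2(a\kappa)^n+1)^{(a-1)^n}$ distinct weights. For large $n$, two different subsets have equal weight. Every word in their symmetric difference then has a representation. This also covers $a=1$.

*The case $S\ne\mathcal Y$.* Fix $j\notin S$. The family $(w_y)_{y\ne j}$ is redundant in $G/\mathbb Zw_j$. By induction on $a$, some word $u$ over $S$ has a representation there. By appending letters, we may assume that $u$ contains every letter of $S$.

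The kernel of the quotient map on a tensor power is generated by the weights of words containing $j$. In the original family we thus have
$$
w_u=\sum_{x\in F}\pm w_x+\sum_{i=1}^c\pm w_{x_i}. \tag{4}
$$
Here $F$ is a set of words without $j$, and $u\notin F$. The words $x_1,\dots,x_c$ contain $j$ and may be repeated. Our task is to remove the repetitions.

Call $t\ge0$ *good* if, for some $L\ge1$, the word $j^tu^L$ has a representation in which no word ends with $u^L$. It suffices to show that $0$ is good.

*Some $t$ is good.* By induction on $|S|$, a word $v$ over $S\cup\{j\}$, of length $b$ say, has a representation. Start from $j^{cb}\,u\,u^{cb}$ and apply (4) to the first block $u$. Assign to the term containing $x_i$ its own $b$ leading letters $j$ and its own $b$ trailing blocks, disjointly for different $i$. These coordinates contain a rearrangement of $v$, to which we apply the representation of $v$.

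Each word produced from term $i$ is changed in the coordinates assigned to $i$, and is unchanged in those assigned to other terms. The words coming from $F$ are unchanged in all assigned coordinates. Hence all the resulting words are distinct. In each of them the first block differs from $u$. So $t=cb$ is good.

*If $t+1$ is good, then so is $t$.* Let $L$ work for $t+1$. Start from $j^t\,u\,u^{cL}$ and apply (4) to the first block. Assign to term $i$ its own $L$ trailing blocks. Apply the representation of $j^{t+1}u^L$ to the $t$ leading letters, one letter $j$ of $x_i$, and these $L$ blocks.

Each word produced from term $i$ is changed in its own trailing blocks and in no other trailing block. The words coming from $F$ are changed only in the first block. Hence all the words are distinct, and none ends with $u^{1+cL}$. So $t$ is good, and by descent $0$ is good. ∎

### D. Proof of Lemma 2

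Let $a:=|\mathcal Y|$. Colour the words independently and uniformly with $r$ colours, and fix one colour. Call $x$ *missed* if $w_x$ is outside the group generated by the weights of the words of that colour. Define
$$e_0:=1-1/r,\qquad e_{n+1}:=e_n\big[1-(1-e_n)^{a-1}\big].$$

We show by induction that a word of length $n$ is missed with probability at most $e_n$. This holds for the empty word, whose weight is $1\in\mathbb Z$. The slices $\{y\}\times\mathcal Y^n$ carry independent colourings of $\mathcal Y^n$. If $yx$ is missed, then $x$ is missed in slice $y$. By redundancy, $x$ is also missed in at least one other slice. This gives the bound $e_{n+1}$.

The sequence $e_n$ decreases to a fixed point of the recursion in $[0,1)$, which must be $0$. Since $e_{n+1}\le ae_n^2$, the decay is doubly exponential. So $ra^ne_n<1$ for large $n$, and some colouring misses no word in any colour. ∎

### E. Proof of Proposition 2

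Call a set of words a *fan* if it is given with a partition into $r$ parts of equal weight. Empty parts are allowed.

*Step 1: Every long word lies in a fan.* By Lemma 1 with $|S|=1$, some power of each letter has a representation. Hence so does every sufficiently long word. A representation of $x$ gives two disjoint sets of equal weight, one of which contains $x$.

Cut a long word into $b$ pieces that have representations, where $2^b\ge r$. Taking products gives $2^b$ disjoint sets of equal weight, one of which contains the word. Keep $r$ of them, including that one. Thus, for some $h_1$, every $x\in\mathcal Y^{h_1}$ lies in a fan $Q_x$.

*Step 2: A fan that generates the group.* By Lemma 2, some $\mathcal Y^{h_2}$ has a partition into generating sets $E_x$ indexed by $x\in\mathcal Y^{h_1}$. Put $h:=h_1+h_2$ and
$$T:=\bigcup_xQ_x\times E_x .$$
This is a disjoint union of fans, so it is a fan. It contains every $\{x\}\times E_x$, so its words generate $G^{\otimes h}$. Set $\rho:=w(\mathcal Y^h\setminus T)$. Since $w(T)\in rG^{\otimes h}$, the element $\rho$ lies in the required coset.

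*Step 3: A new alphabet.* Regard each word of $T$ as a letter, and the whole set $\mathcal Y^h\setminus T$ as one further letter $*$ of weight $\rho$. This family is redundant. Indeed, $T$ generates $\rho$, and each letter of $T$ occurs with coefficient $\pm1$ in an equality between two parts of $T$. A partition of $(T\cup\{*\})^{L+1}$ induces a partition of $\mathcal Y^{h(L+1)}$ with the same weights, so we may work over the new alphabet.

Let $\rho_1,\dots,\rho_r$ be given. Since $T$ generates the group, there is a finite list of triples $(s_i,\sigma_i,x_i)$, with $s_i<r$, $\sigma_i=\pm1$ and $x_i\in T$, such that
$$\rho_s=\sum_{i:\,s_i=s}\sigma_iw_{x_i}\qquad(s<r). \tag{5}$$
By Lemma 1, some power of $*$ has a representation. Apply it in a separate block of coordinates for each $i$. For some $L$, this gives pairwise disjoint sets $F_i$ of words of length $L$, and signs $\tau(y)$, such that
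$$\rho^{\otimes L}=\sum_{y\in F_i}\tau(y)w_y\qquad\text{for every }i. \tag{6}$$

*Step 4: Colouring and absorption.* Sort the words of length $L+1$ other than $*^{L+1}$ by the position of their first letter in $T$ and by the suffix after it. This partitions them into fans of the form $\{*^t\}\times T\times\{y\}$. Give the $r$ parts of each fan the $r$ colours, in any order. Whatever orders are chosen, every colour receives the same weight $\theta$. Give $*^{L+1}$ the colour $r$.

For each $i$ and each $y\in F_i$, choose the order in the fan $T\times\{y\}$ so that the word $x_iy$ has colour $r$ if $\sigma_i\tau(y)=1$, and colour $s_i$ otherwise. These choices do not conflict, because the $F_i$ are disjoint. Now switch $x_iy$ to the other of these two colours. This transfers the weight $\sigma_i\tau(y)\,w_{x_i}\otimes w_y$ from colour $r$ to colour $s_i$.

By (5) and (6), each colour $s<r$ gains $\rho_s\otimes\rho^{\otimes L}$ in total. Colour $r$ is left with
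$$\theta+\Big(\rho-\sum_{s<r}\rho_s\Big)\otimes\rho^{\otimes L}=\theta+\rho_r\otimes\rho^{\otimes L}.$$
This proves (1). ∎
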